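# PARALLEL SPEED-UP IN DUAL COORDINATE STEP METHODS: LOWER BOUNDS AND THE ROLE OF NODES WITHOUT SURPLUS

Claude

*Autonomous unpublished manuscript*

Bertsekas and Eckstein left open whether synchronous parallel implementation yields a provable speed-up of the *auction* and *ε-relaxation* algorithms. We construct bounded-degree problems on which neither algorithm gains more than a constant factor from any number of processors. The auction algorithm, with ε at least halved between scaling phases, needs $\Omega(N^2\log NC)$ rounds however the bidders are chosen. Under cost scaling, every single-coordinate method that maintains ε-complementary slackness, creates no deficits, and raises prices only at nodes with positive surplus needs $\Omega(N^2\log C)$ expected rounds on a tree with a random cost. With an unfavorable fixed ordering of the arcs, ε-relaxation needs $\Omega(N^3)$ rounds. We then show that the quadratic barrier disappears when nodes with zero surplus also raise their prices. A deterministic local method of this kind solves every feasible assignment problem, and every feasible flow problem of total capacity $O(N)$, in $O(N\log^2N\log NC)$ rounds. No local method can use fewer than $\Omega(N)$.

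*Key words:* Network flows, auction algorithm, relaxation, distributed algorithms, complexity, lower bounds.

## 1. Introduction

Dual coordinate step methods were designed to be run with one processor at each node of a network. Their theoretical success, however, has been serial. Bertsekas and Eckstein [4] obtained complexities of $O(N^3\log NC)$ for ε-relaxation and $O(NA\log NC)$ for the auction algorithm. Here $N$ is the number of nodes, $A$ the number of arcs, and $C$ the largest absolute arc cost. They pointed out that no theoretical speed-up was known for a simple synchronous implementation of either method. The obstacle they identified is that only nodes with positive surplus do any work, and there may be very few such nodes.

This paper shows that the obstacle is real, and shows how to remove it for assignment problems and for sparse networks with bounded capacities. On the latter class we obtain a separation. About $N^2$ rounds per scaling phase are necessary if only nodes with positive surplus may raise their prices. About $N$ rounds suffice, up to logarithmic factors, if nodes with zero surplus may do so too.

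Section 2 describes the algorithms and reviews earlier work. Section 3 gives the inequality on which most of the analysis rests, and derives a limit on the parallelism of the auction algorithm that is valid for every instance. Section 4 shows that the auction algorithm with ε-scaling can require as many parallel rounds as serial steps, up to a constant factor. Section 5 does the same for ε-relaxation with cost scaling, by an argument that applies to a much larger class of methods. It also shows that, for a fixed arc ordering, ε-relaxation can take a cubic number of rounds on a sparse network. Section 6 presents the method in which nodes without surplus take part. Section 7 discusses what remains open.

## 2. History and overview

We consider the minimum-cost flow problem

$$\text{minimize}\ \sum_{(i,j)}a_{ij}f_{ij}\quad\text{subject to}\quad b_{ij}\le f_{ij}\le c_{ij}\ \ \forall (i,j),\qquad g_i=0\ \ \forall i, \tag{MCF}$$

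where all data are integers, $C\ge1$, and

$$g_i=s_i+\sum_{(j,i)}f_{ji}-\sum_{(i,j)}f_{ij}$$

is the *surplus* of node $i$. All flows in this paper are integer and obey the arc bounds. A flow is *feasible* if all surpluses vanish, and we assume throughout that such a flow exists.

An arc $(i,j)$ gives rise to a *residual arc* $i\to j$ of cost $a_{ij}$ if $f_{ij}<c_{ij}$, and to a residual arc $j\to i$ of cost $-a_{ij}$ if $f_{ij}>b_{ij}$. Given node prices $p$, the *gap* of a residual arc $i\to j$ of cost $a$ is

$$p_j+a+\varepsilon-p_i. \tag{1}$$

The pair $(f,p)$ satisfies *ε-complementary slackness* (ε-CS) if all gaps are nonnegative. A residual arc of gap zero is *admissible*. A feasible flow that satisfies ε-CS with $\varepsilon<1/N$ is optimal [4, Proposition 1].

### *ε-relaxation and cost scaling*

An *up iteration* at a node $i$ with $g_i>0$ repeats the following until $g_i=0$. If an admissible arc leaves $i$, as much surplus as possible is pushed along the first such arc. Otherwise $p_i$ is raised by the smallest gap of a residual arc leaving $i$. If no admissible arc remains at the end, one more price rise, called *degenerate*, may be made. The ε-relaxation method performs up iterations until the flow is feasible.

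In the *cost scaling* procedure of [4], the costs are multiplied by $N+1$ and written with $M=\lfloor\log_2((N+1)C)\rfloor+1$ bits. Subproblem $m$ uses the costs $a_{ij}(m)$ given by the leading $m$ bits, and is solved with $\varepsilon=1$. Prices are doubled between subproblems. The final flow of one subproblem then satisfies 3-CS with the starting prices of the next.

### *The auction algorithm*

In the assignment problem there are $n=N/2$ persons with supply 1, $n$ objects with demand 1, and arcs with bounds $[0,1]$ from persons to objects. The auction algorithm [3] stores only the object prices. The price of person $i$ is understood to be $p_i=\min_j\{a_{ij}+p_j\}$. Then ε-CS says that every assigned person holds an object within ε of its best.

An unassigned person $i$ bids on a best object $j$, offering the price

$$\min_{k\ne j}\{a_{ik}+p_k\}-a_{ij}+\varepsilon. \tag{2}$$

In a *round*, an arbitrary nonempty set of unassigned persons bid at the current prices. Each object that receives a bid goes to a highest bidder at the price offered, and its previous holder becomes unassigned. We call these bids *winning*. Each raises a price by at least ε. The Gauss–Seidel and Jacobi versions of the algorithm are the extreme choices of the set of bidders.

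A *phase* consists of rounds with a fixed ε, and ends when the assignment is complete. In *ε-scaling*, the first phase starts from zero object prices and the empty assignment. Each later phase has a smaller ε and inherits the object prices. It may keep any of the assigned pairs that satisfy the new ε-CS condition. The algorithm stops after a phase with $\varepsilon<1/n$, which certifies optimality [3].

### *Earlier lower bounds*

Examples in [4] show that unscaled ε-relaxation can take time proportional to $C$, and that a cycle of admissible arcs in the initial state can make it slow. Scaling and proper initialization remove both difficulties.

Cheriyan and Maheshwari [6] constructed tight examples for particular node orders in the related maximum flow method. Goldberg and Kennedy [10] showed that push-relabel matching algorithms can be slow without global price updates. Konrad, Naidu, Walton and Wang [12] recently proved an $\Omega(N^2)$ bound on the iterations of a parallel auction for unweighted matching, under unfavorable tie-breaking. Our Propositions 2 and 3 concern scaled algorithms, hold for every order and tie-breaking rule, and include the logarithmic factor due to scaling.

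### *Earlier parallel methods*

Goldberg and Tarjan [11] obtained parallel time $O(N^2\log N\log NC)$ for (MCF) by means of blocking flows. Gabow and Tarjan [8] solve the assignment problem in time nearly linear in $N$ on a shared-memory machine.

When only adjacent nodes can communicate, Ahmadi, Kuhn and Oshman [1] solve unweighted bipartite matching in $O(N\log N)$ rounds. In the same model, de Vos [7] solves (MCF) with polynomially bounded data in $N^{1/2+o(1)}(N^{1/2}+D)$ rounds, where $D$ is the network diameter, using a randomized interior point method. Serially, (MCF) can be solved in almost linear time by quite different techniques [5]. Speed-up in this paper is always measured against the serial coordinate step methods.

## 3. Surplus at raised prices

The following lemma says that there cannot be much surplus at nodes whose prices have risen far. It is a form of the estimate used by Gabow and Tarjan [9]; see also [4, Lemma 5] and [11].

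**Lemma 1.** *Let $f^0$ be feasible and satisfy $\theta\varepsilon$-CS with $p^0$. Let $f$, with surpluses $g_i$, satisfy ε-CS with $p$. Put $\Delta=p-p^0$, and suppose that $\Delta_i=0$ whenever $g_i<0$. Then*

$$\sum_{i:\,g_i>0}g_i\Delta_i\le(\theta+1)\,\varepsilon\,\|f-f^0\|_1. \tag{3}$$

**Proof.** Since $f^0$ is feasible, the left side equals

$$\sum_i g_i\Delta_i=\sum_{(i,j)}(f_{ij}-f^0_{ij})(\Delta_j-\Delta_i).$$

If $f_{ij}>f^0_{ij}$, then $f_{ij}>b_{ij}$ and $f^0_{ij}<c_{ij}$. Hence $p_i-p_j\ge a_{ij}-\varepsilon$ and $p^0_i-p^0_j\le a_{ij}+\theta\varepsilon$, which give $\Delta_j-\Delta_i\le(\theta+1)\varepsilon$. The case $f_{ij}<f^0_{ij}$ is symmetric. □

It follows that the more bids a phase of the auction requires, the fewer of them can be made at once.

**Proposition 1.** *Consider a phase of the auction algorithm, on any instance, whose starting prices satisfy $\theta\varepsilon$-CS with some complete assignment. No object receives more than $2(\theta+1)n+1$ winning bids. If the phase has $T$ rounds and $\beta n$ winning bids, then*

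$$T\ge\frac{\beta(\beta-1)}{4(\theta+1)}. \tag{4}$$

**Proof.** Unassigned objects have their starting prices, and $\|f-f^0\|_1\le2n$. By Lemma 1, at the start of any round the quantities $\Delta_i\ge 0$ of the unassigned persons sum to at most $2(\theta+1)n\varepsilon$.

Suppose person $i$ makes the $r$th winning bid on object $j$. At the start of that round $p_i=a_{ij}+p_j$, whereas $p^0_i\le a_{ij}+p^0_j$. Thus $\Delta_i\ge\Delta_j\ge(r-1)\varepsilon$, which proves the first claim.

Let $\beta_j$ be the number of winning bids on $j$. Summing over all winning bids gives

$$\sum_j\tfrac12\beta_j(\beta_j-1)\,\varepsilon\le 2(\theta+1)n\varepsilon T,$$

and (4) follows by convexity. □

## 4. The auction algorithm

By Proposition 1, it is enough to force $\Omega(N^2)$ bids in every phase. We use the fact that a bid (2) is as high as ε-CS permits. Along a chain of persons with two arcs each, this produces a price slope of exactly ε per person. The next phase must reduce that slope, and can do so only by lifting the low end of the chain. We attach to the low end a set of objects whose prices can rise only slowly.

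### *The network*

Fix integers $m\ge11$ and $C\ge1$, and put $\ell=8m+1$.

The *ring* has $m$ pairs of objects and $m$ groups of two persons, both indexed modulo $m$. The two objects of a pair are *twins*. Each person of group $r$ has arcs of cost 0 to the four objects of pairs $r$ and $r+1$.

The *chain* has persons $1,\dots,\ell$ and objects $1,\dots,\ell$. Person $k$ has an arc of cost $C$ to object $k$. For $k\ge2$ it also has an arc of cost 0 to object $k-1$. Person 1 instead has arcs of cost 0 to both objects of the first pair of the ring.

Thus $n=10m+1$, and all degrees are at most 5. In a complete assignment the ring persons hold the ring objects, and chain person $k$ holds chain object $k$.

Let $q_k$ denote the price of chain object $k$ plus $kC$. Person $k\ge2$ then compares $q_{k-1}$ with $q_k$, and person 1 compares $q_1$ with the prices of the first pair.

### *Basic lemmas*

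Assume that ε is at least halved from each phase to the next. We write $\varepsilon^0$ for its value in the preceding phase, and $q^0$ for the value of $q$ at the start of the current one.

**Lemma 2.** *At the end of every phase, $q_k=q_{k-1}+\varepsilon$ for $k=2,\dots,\ell$.*

**Proof.** We use induction on the phases. The difference $q^0_k-q^0_{k-1}$ equals $C>0$ in the first phase, and $\varepsilon^0>\varepsilon$ in later ones. In either case person $k$ starts the phase unassigned.

Its last winning bid is on object $k$. At the start of that round,

$$q_{k-1}\ge q_k\ge q^0_k>q^0_{k-1}.$$

So object $k-1$ has already received a bid in this phase, and it must be held by person $k-1$. The bid of person $k$ sets $q_k=q_{k-1}+\varepsilon$. Person $k$ is not displaced afterwards, so $q_k$ is final. Only person $k$ could displace person $k-1$, so $q_{k-1}$ is final too. □

Since $q_\ell$ cannot decrease, Lemma 2 shows that every phase but the first ends with

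$$q_1-q^0_1\ge8m(\varepsilon^0-\varepsilon)\ge4m\varepsilon^0. \tag{5}$$

Every person adjacent to a ring object is adjacent to its twin at the same cost. By (2),

$$\text{a bid on a ring object is at most the price of its twin plus }\varepsilon. \tag{6}$$

**Lemma 3.** *At the end of every phase, all ring prices lie between $q_1-(m+1)\varepsilon$ and $q_1+(m+2)\varepsilon$.*

**Proof.** We first show that ring prices differ by at most $m\varepsilon$. In a complete assignment, the number of persons of group $r$ assigned to pair $r+1$ is the same for all $r$. Let $\lambda_r$ be the lower price in pair $r$. If that number is less than 2, ε-CS gives $\lambda_r\le\lambda_{r+1}+\varepsilon$ for all $r$. Otherwise it gives $\lambda_{r+1}\le\lambda_r+\varepsilon$ for all $r$. Going around the ring, we find that the $\lambda_r$ differ by at most $(m-1)\varepsilon$. Twins differ by at most ε, again by ε-CS, and the assertion follows.

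By ε-CS for person 1, the first pair has prices at least $q_1-\varepsilon$. This gives the lower bound.

For the upper bound, it suffices to find one ring object whose final price is at most $q_1+2\varepsilon$. Chain object 1 receives a bid in every phase, by (5) or because the first phase starts empty. The last winning bid on it is by person 1. Consider the start of that round.

If all ring objects are assigned at that time, no further bids are made on the ring. Then $\lambda_1=q_1-\varepsilon$ at the end.

Otherwise, let $x$ be a ring object that is last to become assigned. No bids are made on the ring after the round in which this happens. Let $P$ be the largest ring price at the start of the phase. While $x$ is unassigned its price is at most $P$, so by (6) its twin's price is at most $P+\varepsilon$. The final price of $x$ is therefore at most $P+2\varepsilon$.

It remains to see that $P\le q_1$. In the first phase $P=0$. In later phases, induction and (5) give $P\le q^0_1+(m+2)\varepsilon^0\le q_1$. □

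### *Analysis*

**Proposition 2.** *Apply the auction algorithm with ε-scaling to the network above, with values $\varepsilon_1,\dots,\varepsilon_L$ satisfying $\varepsilon_{t+1}\le\varepsilon_t/2$ and $\varepsilon_L<1/n$. Then it takes $\Omega(N^2\log NC)$ rounds, for every choice of these values, of the bidders, of the retained pairs, and of tie-breaking.*

**Proof.** Put $\varepsilon_0=C$ and $\theta_t=\varepsilon_{t-1}/\varepsilon_t$. For $t\ge2$, Lemma 3 and (5) show that every ring price rises during phase $t$ by at least

$$4m\varepsilon_{t-1}-(m+1)\varepsilon_t-(m+2)\varepsilon_{t-1}\ge m\varepsilon_{t-1}.$$

The same conclusion holds for $t=1$ if $\varepsilon_1\le C/2$. Indeed, Lemma 2 then gives $q_1\ge\ell C-8m\varepsilon_1\ge4mC$, and Lemma 3 applies.

Consider any of these phases, so that $\theta_t\ge2$. By (6), a winning bid increases the higher price in a pair by at most $\varepsilon_t$. Each pair thus receives at least $m\theta_t$ winning bids. In the notation of Proposition 1,

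$$\beta\ge m^2\theta_t/n\ge m\theta_t/11\ge2.$$

The starting prices satisfy $\varepsilon_{t-1}$-CS with a complete assignment. So by (4) the phase takes $\Omega(m^2\theta_t)$ rounds.

The product of the $\theta_t$ over these phases is at least $C/(2\varepsilon_L)>nC/2$. Their sum is therefore at least $\log_2(nC/2)$. □

With $\varepsilon_t=C/2^t$, the Gauss–Seidel algorithm makes $O(N^2)$ bids per phase by Proposition 1, each taking constant time. One processor thus solves this problem in time $O(N^2\log NC)$, and additional processors gain at most a constant factor. Note that the bound concerns the algorithm with its own stopping rule. We have not allowed a separate global test for optimality.

## 5. ε-relaxation and related methods

### *Surplus-driven methods*

We now prove a lower bound that does not depend on how price increments or flow changes are chosen. Consider cost scaling, with each subproblem started from the doubled prices and any flow satisfying 1-CS with them.

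We call a method *surplus-driven* if it solves each subproblem in rounds of the following kind. Some of the nodes that have positive surplus at the start of the round take one *turn* each, in any order. The rules are:

(a) During its turn a node may raise its own price. No other price changes.

(b) Flows may be changed anywhere in the network, provided that 1-CS is maintained and no nonnegative surplus becomes negative.

(c) Decisions may be randomized and may use global information, but those in subproblem $m$ may not depend on cost bits beyond the $m$th.

This class contains ε-relaxation with any node and arc orders that obey (c). It allows degenerate price rises, as well as the partial iterations and broadbanding discussed in [4]. It even allows entire augmenting paths to be used free of charge.

Our example is a *comb*. It has spine nodes $0,\dots,n$, with supply 1 at node 0 and demand 1 at node $n$. The spine arcs $(k-1,k)$ have bounds $[0,2]$ and a common cost $a$. Each spine node $k$ also has an arc to a leaf $k'$, with cost 0 and bounds $[-3,3]$.

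The only feasible flow $f^0$ is 1 on the spine and 0 on the leaf arcs. It lies strictly between the bounds, so every subproblem ends with

$$|p_{k-1}-p_k-a(m)|\le1,\qquad|p_k-p_{k'}|\le1. \tag{7}$$

We add an isolated node, and choose $n$ so that $N+1=2n+4$ is a power of two. Then $a(m)$ consists of the leading $m$ bits of $a$, for as long as there are such bits.

**Lemma 4.** *Suppose that a surplus-driven method takes $T$ rounds for some subproblem of the comb other than the first, and raises the price of spine node $k$ by a total of $R_k$. Then*

$$48NT\ge\sum_{k=0}^nR_k(R_k-3).$$

**Proof.** The combined surplus of $k$ and $k'$ is always at most 2, and $g_{k'}=f_{kk'}$. During a turn of $k$ we have $g_k\ge0$, hence $f_{kk'}\le2$, and 1-CS gives $p_k\le p_{k'}+1$. During a turn of $k'$ we have $f_{kk'}\ge0$, and 1-CS gives $p_{k'}\le p_k+1$.

By (7), the subproblem starts with $|p_k-p_{k'}|\le2$. This inequality therefore persists, and a turn raises a price by at most 3.

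Suppose a turn changes $\Delta_k$ from $x$ to $x'$, where $0\le x\le x'\le x+3$. Then

$$x'(x'-3)-x(x-3)=(x'-x)(x'+x-3)\le6x.$$

So the values of $\Delta_k$ at the start of the turns of $k$ sum to at least $R_k(R_k-3)/6$.

A node with negative surplus has never had a turn in this subproblem. We may thus apply Lemma 1 with $\theta=3$, $\varepsilon=1$ and $\|f-f^0\|_1\le2N$. It shows that the values $\Delta_k$ of the nodes taking turns in any one round sum to at most $8N$. □

**Proposition 3.** *Let $B\ge5$, and let $a$ be uniformly distributed over the $B$-bit integers $2^{B-1},\dots,2^B-1$. Every surplus-driven method takes an expected number of $\Omega(N^2B)=\Omega(N^2\log C)$ rounds on the comb.*

**Proof.** Fix $m\ge1$ with $m+4\le B$. Let $p$ and $p'$ be the final prices of subproblems $m$ and $m+4$. Put $h=\lceil n/2\rceil$, and let $\sigma$ be the average of $16(p_k-p_{k+h})/h$ over $k=0,\dots,n-h$.

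Given the history up to the end of subproblem $m$, the number $\sigma$ is fixed, while $a(m+4)$ is uniform over 16 consecutive integers. So with probability at least $3/4$,

$$|a(m+4)-\sigma|\ge2. \tag{8}$$

Suppose that (8) holds, and put $\rho_k=p'_k-16p_k\ge0$. By (7), each difference $p'_k-p'_{k+h}$ is within $h$ of $h\,a(m+4)$. The average of $\rho_k-\rho_{k+h}$ thus has absolute value at least $h$. It follows that

$$\sum_k\rho_k\ge h(n-h+1)/2\ge n^2/8.$$

Now $\rho_k$ is the sum of the rises of $p_k$ in four subproblems, with weights 8, 4, 2 and 1. In one of these subproblems, therefore, $\sum_kR_k\ge n^2/120$. By convexity $\sum_kR_k(R_k-3)=\Omega(n^3)$, and Lemma 4 shows that this subproblem takes $\Omega(N^2)$ rounds.

Summing over $\lfloor(B-1)/4\rfloor$ disjoint groups of four subproblems completes the proof. □

Serial ε-relaxation solves the comb in time $O(N^2\log NC)$. Indeed, each node makes $O(N)$ price rises per subproblem [4, Lemma 5 and Section 5]. An arc admits at most six consecutive pushes in one direction, and a change of direction requires a price rise at one of its ends. So for $C\ge N$ there is again at most a constant speed-up.

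### *Flow looping with an acyclic admissible graph*

When capacities are large, ε-relaxation itself can do much worse. The next example keeps the admissible graph acyclic, as [4] requires. Nevertheless, a single unit of surplus travels around a long cycle $\Omega(N^2)$ times.

Let $n\ge5$ and $U=n^3$. The nodes are $u_0,\dots,u_{n-1}$ (indices modulo $n$), $v_1,\dots,v_n$, and $z$. We also write $v_0$ for $u_0$. Node $u_0$ has supply $U+1$, node $z$ has demand $U$, and node $v_n$ has demand 1. All lower bounds are zero.

| Arc | Cost | Capacity |
|---|---|---|
| $(u_k,u_{k+1})$, $k\in\{0,2,n-1\}$ | 0 | $2U$ |
| $(u_k,u_{k+1})$, all other $k$ | 1 | $2U$ |
| $(u_0,u_2)$ | 0 | 1 |
| $(u_0,z)$ | 1 | $U$ |
| $(v_{k-1},v_k)$, $1\le k\le n$ | 1 | 2 |

Each node examines its incident arcs in a fixed order:

- At $u_0$: $(u_0,u_1)$, $(u_0,z)$, $(u_0,u_2)$, $(u_0,v_1)$, $(u_{n-1},u_0)$.
- At any other $u_k$: the outgoing cycle arc, then the incoming cycle arc, and last (at $u_2$) the arc $(u_0,u_2)$.
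- At $v_k$, $k\ge1$: the incoming arc first.

Since $C=1$, the first subproblem of cost scaling has exactly these costs.

**Proposition 4.** *Start ε-relaxation on this network with $\varepsilon=1$, zero prices and zero flows, using the arc orders above. Then it performs at least $n(n-1)(2n-5)/3=\Omega(N^3)$ up iterations, before each of which only one node has positive surplus. It therefore takes $\Omega(N^3)$ rounds under every node order, with or without degenerate price rises.*

**Proof.** Node $u_0$ rises to price 1 and pushes $U+1$ units to $u_1$. This surplus travels once around the cycle. Node $u_2$ rises to price 1. Every other $u_k$ with $k\ge1$ rises to price 2, where both of its cycle arcs are admissible, and pushes forward.

Back at $u_0$, the price rises to 2. Then $U$ units go to $z$ and one unit goes to $u_2$. The arc $(u_0,v_1)$ remains admissible, so there is no degenerate rise. From now on there is a single unit of surplus, which we call the *token*.

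Let $d_k$ be the gap of the backward residual arc $u_k\to u_{k-1}$. At this point $d_0=d_1=d_2=1$, and all other $d_k$ are 0. By (1), the forward arc $u_k\to u_{k+1}$ has gap $2-d_{k+1}$, and the residual arc $u_2\to u_0$ has gap $d_1+d_2$. The flows on the cycle stay strictly between their bounds for the next $n^3$ pushes, which is all we need to consider.

*Visits to the path.* Suppose the token has entered and left the path $r$ times. We claim that $p_{v_k}=2\max\{r-k+1,0\}$ for $k\ge1$. Given this, the token next enters when $p_{u_0}=2r+2$, and moves along admissible arcs to $v_{r+1}$. If $r+1=n$, the subproblem ends.

Otherwise $v_{r+1},v_r,\dots,v_1$ in turn rise by 2. Each then has both of its arcs admissible, and pushes the token back. The forward arc stays admissible, so no degenerate rise occurs. This proves the claim. A visit to the path changes nothing on the cycle, and the subproblem cannot end before $p_{u_0}=2n$.

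*Motion on the cycle.* We claim that the token moves backward around the cycle, and that whenever it arrives at $u_k$ in this motion, all the $d_j$ are 0 or 1 and $d_{k+1}=0$. The conditions on the gaps hold when it first reaches $u_2$.

If $d_k=0$, no price rise is needed. If $d_k=1$, then $u_k$ rises by 1, which makes $d_k=0$ and $d_{k+1}=1$. In both cases the forward arc has positive gap. The arc $u_2\to u_0$ has gap at least $d_2$ and comes last in the order, so it is never used. At $u_0$ the token may visit the path before or after the rise. So the token proceeds to $u_{k-1}$, and the claim persists.

*Counting.* Call the three positions with $d_k=1$ *holes*. A hole moves from $k$ to $k+1$ exactly when $u_k$ rises. The token then needs $n-1$ pushes to reach that hole again.

The price of $u_0$ must rise $2n-2$ times, so some hole leaves position 0 at least $(2n-2)/3$ times. From one such departure to the next it makes $n$ moves. This gives at least $\bigl((2n-2)/3-1\bigr)n(n-1)$ pushes, each in a separate up iteration. □

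In particular, the $O(N^3)$ bound per subproblem proved in [4] for the sweep implementation is attained on a network with $N+1$ arcs. It cannot be improved by the choice of node order alone.

## 6. Price rises at nodes without surplus

We now let every node with nonnegative surplus raise its price. By itself this leaves a difficulty, which the last example illustrates. The sum of the gaps around a residual cycle does not depend on the prices. If that sum is small and the cycle is long, the prices on the cycle can advance only slowly.

Our remedy is to *increase* the tolerance in small steps during a phase. An increase of $\eta$ makes every gap at least $\eta$. Every price that is not held back by a deficit can then rise by $\eta$ per round. When $k$ units of surplus remain, Lemma 1 shows that they need rise only by an amount proportional to $1/k$, so $\eta$ may be taken proportional to $1/k$ as well.

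The alternation of price changes with augmentations is that of the Hungarian method, and the use of Lemma 1 to measure progress follows Gabow and Tarjan [9]. The growing tolerance is what limits each search to a short distance in the network.

In this section a round is one exchange of messages between adjacent nodes, followed by local computation.

### *The form of a phase*

For a general problem, let $W\ge2$ be an upper bound on $\sum_{(i,j)}(c_{ij}-b_{ij})$. For an assignment problem, let $W=N$. We assume that all nodes know $N$, $C$ and $W$. Let $K$ be the least power of two with $K\ge W$, and let $\Lambda=1+\log_2K$.

A phase with parameter ε maintains a tolerance $e$, initially 0. Gaps are computed from (1) with $e$ in place of ε. The phase starts from a flow satisfying 0-CS:

- For a general problem, set $f_{ij}=c_{ij}$ if $p_i>p_j+a_{ij}$, and $f_{ij}=b_{ij}$ otherwise.
- For an assignment problem, set $f=0$, and set $p_i=\min_j\{a_{ij}+p_j\}$ for each person $i$.

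The phase has one *stage* for each of $k=K,K/2,\dots,1$. Stage $k$ uses

$$\eta=\frac{\varepsilon}{2k\Lambda},\qquad h=\frac{20K\Lambda}{k}, \tag{9}$$

and consists of $2k$ repetitions of the following iteration.

**Step 1** (Increase tolerance): Set $e:=e+\eta$.

**Step 2** (Raise prices): For $h$ rounds, every node with $g_i\ge0$ raises its price by the smaller of $\eta$ and the least gap of a residual arc leaving it. Call a node *held* if its total rise in this step is less than $h\eta$.

**Step 3** (Push): Every held node with $g_i\ge0$ selects an admissible arc leaving it. During the next $2h$ rounds:

- A held node with $g_i>0$ sends a request along its selected arc.
- A held node with $g_i=0$ forwards along its selected arc the first request it receives.
- A node with $g_i<0$ accepts the first request it receives.

Ties are broken arbitrarily, and all other incoming requests are ignored. Each acceptance is relayed back to the origin of the request, and one unit is pushed along every arc that the request traversed.

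The schedule is fixed in advance, so no termination detection or other global coordination is needed.

### *Analysis*

**Lemma 5.** *An iteration preserves $e$-CS. It either moves at least one unit from a node of positive surplus to a node of negative surplus, or raises the price of every node of positive surplus by $h\eta$. Surpluses change only by such moves.*

**Proof.** Simultaneous rises in Step 2 preserve $e$-CS, since a rise at the head of a residual arc only increases its gap.

Let $\gamma_{ij}\ge\eta$ be the gaps just after Step 1. Let $D_i$ be the least total gap of a residual path from $i$ to a node of negative surplus, with $D_i=\infty$ if there is none. Let $x_i(t)$ be the rise of $p_i$ after $t$ rounds of Step 2. If $g_i<0$, then $x_i(t)=D_i=0$. For the other nodes,

$$x_i(t+1)=\min\Bigl\{x_i(t)+\eta,\ \min_{i\to j}\{\gamma_{ij}+x_j(t)\}\Bigr\}.$$

Since $\gamma_{ij}\ge\eta$ and $D_i=\min_{i\to j}\{\gamma_{ij}+D_j\}$, induction gives

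$$x_i(t)=\min\{t\eta,D_i\}. \tag{10}$$

A held node $i$ with $g_i\ge0$ thus has $x_i(h)=D_i<h\eta$, and the first arc of a shortest path from $i$ is admissible. Moreover, every admissible arc $i\to j$ has $x_j(h)\le x_i(h)-\eta$, so $j$ is also held. The selected arcs therefore form a forest of depth less than $h$, whose roots are nodes of negative surplus.

If no node of positive surplus is held, the second alternative of the lemma applies. Otherwise, consider the path from such a node to its root. Every node before the root sends a request, either its own or a forwarded one. So the root receives a request within $h$ rounds and accepts one.

Each node sends or accepts at most one request. The accepted requests thus follow disjoint admissible paths, each from a node of positive surplus to a node of negative surplus. Pushing one unit along them respects the arc bounds, and any residual arc so created has gap $2e\ge0$. □

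**Lemma 6.** *Suppose the starting prices of a phase satisfy $4\varepsilon$-CS with some feasible flow $f^0$. Then the phase takes $O(W\log^2W)$ rounds, and ends with a feasible flow satisfying ε-CS.*

**Proof.** By (9), each of the $\Lambda$ stages takes $2k\cdot3h=120K\Lambda$ rounds and increases $e$ by $\varepsilon/\Lambda$. So $e\le\varepsilon$ throughout, and it remains to prove feasibility.

Between iterations we have $\|f-f^0\|_1\le W$. For an assignment problem this holds because $f$ is a partial assignment. In particular, the total positive surplus is initially at most $K$. By Lemma 5, a node of negative surplus has had negative surplus throughout the phase, so its price is unchanged. Lemma 1 gives

$$\sum_{i:\,g_i>0}g_i\Delta_i\le5K\varepsilon. \tag{11}$$

Suppose that stage $k$ starts with total positive surplus at most $k$, and ends with more than $k/2$. Fewer than $k$ of its $2k$ iterations move any flow. A node with positive surplus at the end has had positive surplus throughout. By Lemma 5, its price has risen by at least

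$$k\,h\,\eta=10K\varepsilon/k.$$

The left side of (11) then exceeds $5K\varepsilon$, a contradiction.

By induction, the total positive surplus after the last stage is at most $1/2$. Being an integer, it is zero. □

**Proposition 5.** *Starting from zero prices, run phases with $\varepsilon=C,C/2,C/4,\dots$ until one with $\varepsilon<1/N$ has been completed. For every feasible problem (MCF), this produces an optimal flow in $O(W\log^2W\log NC)$ rounds, using messages of $O(\log NWC)$ bits. For assignment problems, and for problems with $\sum_{(i,j)}(c_{ij}-b_{ij})=O(N)$, the number of rounds is $O(N\log^2N\log NC)$.*

**Proof.** Before each phase, the prices satisfy $2\varepsilon$-CS with a feasible flow. For the first phase any feasible flow will do. For later phases we take the flow produced by the preceding one.

In an assignment problem, this means that each person's object in that flow is within $4\varepsilon$ of its best. So $4\varepsilon$-CS holds after the person prices are reset. Lemma 6 therefore applies to each of the $O(\log NC)$ phases, and the last flow is optimal.

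All prices are integer multiples of $1/(2^{L}K\Lambda)$, where $L$ is the number of phases. By (9), a price rises by $O(K\varepsilon)$ in a phase, so all prices are $O(KC)$ in absolute value. This gives the bound on message length. □

### *Speed-up*

A round involves $O(A+N)$ operations in all. For the assignment problem, the total work is therefore within a factor $O(\log^2N)$ of the serial auction bound $O(NA\log NC)$. On a network of bounded degree, a round takes constant time with one processor per node. Relative to the serial time $\Theta(N^2\log NC)$ of Section 4, the speed-up with $N$ processors is $\Omega(N/\log^2N)$.

A phase with $\varepsilon=1$ also solves a subproblem of cost scaling, since the starting prices satisfy 3-CS with a feasible flow. Used in this way, the method obeys rules (a)–(c) of Section 5, if each round of Step 2 is read as a sequence of turns and each augmentation as one flow change. It fails to be surplus-driven only because nodes of zero surplus take turns. On the comb it needs $O(N\log^2N\log NC)$ rounds, compared with $\Omega(N^2\log C)$ for every surplus-driven method.

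No method that communicates only along arcs can use $o(N)$ rounds. An assignment problem on a single cycle has two complete assignments. If all costs but one are zero, the sign of the remaining cost determines the optimal flow on every arc, including arcs at distance about $N/2$.

Finally, the method uses no global operations, so a synchronizer [2] allows it to run on an asynchronous network with reliable links. The bound of Proposition 5 then holds in units of the largest message delay.

## 7. Conclusions

On sparse networks, the failure of the auction and ε-relaxation algorithms to show a worst-case parallel speed-up is a property of the algorithms themselves. Surplus is scarce wherever prices have risen far, so large price movements must be carried out by a few nodes at a time. The same fact yields a nearly linear speed-up for the assignment problem once the other nodes share in raising prices.

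Our results have several limits. Proposition 5 is useful only when the total capacity is moderate or the problem is an assignment problem, and we have no comparable coordinate step method for arbitrary capacities. Its Step 3 traces paths by local messages, and we do not know whether ordinary up iterations could replace that step. The cubic bound of Proposition 4 uses a particular arc ordering. None of the lower bounds permits price decreases. Whether a mixture of up and down iterations can give a provable speed-up remains open.
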